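# On the Sign of the Volume Bias of Dice: Convex Targets With Gaussian Label Noise Are Always Oversegmented

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, a segmentation that maximizes Accuracy is never larger than one that maximizes Dice, but the expected volume of the target may lie on either side of both. We ask when it lies between them. For convex targets with Gaussian noise, in any dimension and at any noise level, we prove that: (i) the solution to Dice is strictly too large; (ii) at a given optimal Dice score $d$, its relative excess is smallest for a ball with Gaussian radius; and (iii) under Gaussian deformations in dimension $n$, the excess lies between $\frac{\pi}{n}(1-d)^2$ and $\pi(1-d)^2$, up to $O((1-d)^4)$ uniformly over targets, and both constants are optimal. Statement (i) is a borderline case. Among Tversky indices it holds exactly up to Dice, and among margin errors with density proportional to $e^{-|z|^p}$, $p>1$, it holds in all dimensions exactly when $p\ge 2$.

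## 1 Introduction

Medical segmentations are often used to measure volume, while the methods that produce them are selected by their Dice score. When labels are noisy, these two goals conflict. Nordström, Hult, Söderberg and Löfman [1] quantified the conflict for an arbitrary marginal function $m$ on the unit cube. They showed that the volume of a solution to Dice has the sharp bounds $\|m\|_1^2$ and $1$, where $\|m\|_1$ is the expected target volume. They also showed that it is at least the volume of any solution to Accuracy.

These results order the two solutions but leave the position of the correct volume open. Their extreme cases have large regions of constant uncertainty, whereas the noise around an organ or a lesion usually comes from displacement of its boundary. It is therefore natural to ask whether a simple shape and a standard noise model force the correct volume to lie between the two solutions.

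For Dice, two effects compete. Averaging displaced copies of a convex target moves the level set $\{m=1/2\}$ inwards, because the boundary is curved. Dice thresholds $m$ below $1/2$, which moves the boundary outwards. For weak noise both effects are of second order, and for balls their ratio tends to one as the dimension grows. We show that the second effect always wins.

**Contributions:** For convex targets with Gaussian noise, we prove that Dice overestimates the volume, and we find the exact minimum of the bias for each dimension and optimal score. For scores of at least $4/5$, the same extreme case gives the largest underestimate by Accuracy. For Gaussian deformations we prove a dimension-free upper bound that is sharp up to an exponentially small term. Finally, we show how the conclusion fails when the metric, the noise or the shape assumption is changed.

## 2 Related work

The threshold form of the solutions to Dice goes back to work on the $\mathrm F_1$ score [2]. The volume bounds of [1] were extended to the soft-Dice loss in [3]. Bertels et al. [4] found bias of both signs in models with independent uncertain regions, and observed a tendency towards overestimation in simulations and trained networks. Maximizers of the expected Dice score, which is a different extension of Dice to noisy labels, are studied in [5, 6].

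The closest work is [7], see also [8]. It formalizes label noise as a Gaussian deformation, shows that the marginal function is a Gaussian convolution of the target, and illustrates how the two solutions diverge as the noise grows. We use the same model. We are not aware of an earlier theorem that determines the sign of the bias of Dice for convex targets, or that bounds it quadratically in $1-d$.

That Gaussian smoothing followed by a $1/2$-threshold shrinks a convex set is well known. The effect has been studied in edge localization [9] and randomized smoothing [10], and we do not claim it as new. Our tools are the inequalities of Ehrhard [11] and Brunn–Minkowski [12], and the Lipschitz property of Gaussian smoothing [13, 14]. After our reduction to one dimension, the non-strict form of Theorem 1 can also be deduced from the isoperimetric inequality of Bakry and Ledoux [13]. We give a direct argument that also leads to the sharp bounds.

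## 3 Preliminaries

Let $\lambda$ be Lebesgue measure on $\mathbb R^n$. The space $\mathcal S$ of segmentations consists of the integrable functions with values in $\{0,1\}$. The space $\mathcal M$ of noisy marginal functions consists of the integrable functions with values in $[0,1]$ that are not in $\mathcal S$. Functions that agree almost everywhere are identified. For a random label $L$ we take $m(\omega)=\mathbb E[L(\omega)]$, so that $\|m\|_1$ is its expected volume.

We write $I$ for indicator functions and $x_+=\max\{x,0\}$. Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

**Definition 1.** For $m\in\mathcal M$ and $s\in\mathcal S$, Accuracy and Dice are
$$
\mathrm A_m(s)\doteq 1-\|s-m\|_1,\qquad 
\mathrm D_m(s)\doteq\frac{2\int sm\,d\lambda}{\|s\|_1+\|m\|_1}.
$$

For functions supported in the unit cube, these are the definitions of [1]. Let $s^{\mathrm A}$ and $s^{\mathrm D}$ denote arbitrary maximizers, and put
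$$
\rho^{\mathrm A}\doteq\frac{\|s^{\mathrm A}\|_1}{\|m\|_1},\qquad
\rho^{\mathrm D}\doteq\frac{\|s^{\mathrm D}\|_1}{\|m\|_1},\qquad
d\doteq\sup_{s\in\mathcal S}\mathrm D_m(s),\qquad
\tau\doteq\frac d2,\qquad t\doteq\Phi^{-1}(1-\tau).
$$
The maximizers of Accuracy are the segmentations between $I\{m>1/2\}$ and $I\{m\ge1/2\}$.

Since $\int sm\,d\lambda\le\min\{\|s\|_1,\|m\|_1\}$, we always have
$$
\frac{d}{2-d}\le\rho^{\mathrm D}\le\frac{2-d}{d}. \tag{1}
$$
The upper bound is attained by $m=pI_K$ with $0<p<1$. The lower bound is attained by $m=I_K+\delta I_E$ with $E$ disjoint from $K$, $\delta\lambda(E)$ fixed and $\delta$ small. Without further assumptions, the relative bias can thus be about $\pm2(1-d)$.

**Definition 2.** The class $\mathcal G_n$ of *convex targets with Gaussian noise* consists of all $m\in\mathcal M$ of the form
$$
m(\omega)=\mathbb P[(\omega,\xi)\in C],
$$
where $\xi$ is a Gaussian vector in some $\mathbb R^k$ and $C\subseteq\mathbb R^n\times\mathbb R^k$ is a convex Borel set.

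One example is a convex body that is dilated or eroded by a Gaussian margin. Another is a bounding box whose sides have jointly Gaussian positions. The class is closed under restriction to a convex image domain, as long as the restriction remains noisy. Our main example is the following subclass.

**Definition 3.** The class $\mathcal G_n^{\mathrm{def}}\subset\mathcal G_n$ of *Gaussian deformations* consists of all
$$
m(\omega)=\mathbb P[\omega+X\in K],
$$
where $K\subset\mathbb R^n$ is compact and convex with non-empty interior, and $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite.

This is the marginal function of $L(\omega)=I_K(\omega+X(\omega))$ for any random field with $X(\omega)\sim N(0,\Sigma)$ at each site, whatever its spatial dependence. It covers rigid shifts as well as the fields of [7]. Here $\|m\|_1=\lambda(K)$ is the volume of the noise-free target.

## 4 Main results

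The analysis uses the level sets of $m$, indexed on the Gaussian scale, and their relative volumes:
$$
S_z\doteq\{m>\Phi(-z)\},\qquad V(z)\doteq\frac{\lambda(S_z)}{\|m\|_1},\qquad z\in\mathbb R.
$$
The profile $V$ plays the role of the distribution function $F_m$ in [1]. On this scale, convexity of the target becomes a concavity property of the profile.

**Lemma 1.** *Let $m\in\mathcal G_n$. Then $0<d<1$, the maximizer of $\mathrm D_m$ is unique, $\rho^{\mathrm D}=V(t)$, and*
$$
\int_{-\infty}^tV\phi=\tau,\qquad \int_t^\infty V\phi=1-\tau. \tag{2}
$$
*Moreover, $V^{1/n}$ is concave on the open interval $\{V>0\}$, and for some $c\ge0$,*
$$
V(z)\le\rho^{\mathrm D}\,(1+c(z-t))_+^n,\qquad z\in\mathbb R. \tag{3}
$$

All proofs are in the Supplementary Document. The equations (2) restate the threshold rule of [1, 2]. The concavity comes from applying Ehrhard's inequality to the noise and then the Brunn–Minkowski inequality to the level sets.

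Theorem 1 answers the question of the introduction.

**Theorem 1.** *For any $m\in\mathcal G_n$, we have $\|s^{\mathrm D}\|_1>\|m\|_1$. For any $m\in\mathcal G_n^{\mathrm{def}}$,*
$$
\|s^{\mathrm A}\|_1<\lambda(K)<\|s^{\mathrm D}\|_1 .
$$

The proof rests on the fact that the profile $e^{2t(z-t)}$ satisfies both equations in (2) and equals $1$ at $t$. It lies above $(1+c(z-t))_+^n$ on at least one side of $t$, which forces $\rho^{\mathrm D}>1$.

The conclusion for Dice carries over to the Jaccard index, which is an increasing function of Dice. By [3, Theorem 1] it also holds for the minimizer of soft-Dice.

Theorem 2 identifies the extreme case. For $b\in\mathbb R$, let $m_b(\omega)\doteq\Phi(b-|\omega|)$. This is the marginal function of a centered ball of radius $(b+Z)_+$. It belongs to $\mathcal G_n$ and has the profile
$$
W_b(z)=\frac{(b+z)_+^n}{\mathbb E[(b+Z)_+^n]}.
$$

**Theorem 2.** *For each $n\ge1$ and $d\in(0,1)$ there is a unique $b$ for which $m_b$ has optimal score $d$. Put $\ell_n^{\mathrm D}(d)\doteq W_b(t)$ and $\ell_n^{\mathrm A}(d)\doteq W_b(0)$. Any $m\in\mathcal G_n$ with optimal score $d$ satisfies*
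$$
\rho^{\mathrm D}\ge\ell_n^{\mathrm D}(d),\qquad\text{and, if } d\ge 4/5,\qquad \rho^{\mathrm A}\ge\ell_n^{\mathrm A}(d).
$$
*Both bounds are attained by $m_b$. For fixed $d$, $\ell_n^{\mathrm D}(d)\to1$ as $n\to\infty$. For fixed $n$, as $d\to1$,*
$$
\ell_n^{\mathrm D}(d)=1+\frac\pi n(1-d)^2+O((1-d)^4),\qquad
\ell_n^{\mathrm A}(d)=1-\frac{(n-1)\pi}{n}(1-d)^2+O((1-d)^4).
$$

The bound for Dice follows as in Theorem 1, with $W_b$ in place of the exponential profile. For Accuracy, we show that a profile lying below $W_b$ at $0$ loses more mass on the negative half-line than it can recover on $[0,t]$.

Since $pI_K\in\mathcal G_n$ for convex $K$, the upper bound in (1) cannot be improved on $\mathcal G_n$. For deformations it can.

**Theorem 3.** *For any $n\ge1$ and $m\in\mathcal G_n^{\mathrm{def}}$,*
$$
\rho^{\mathrm D}\le u(d)\doteq1+\frac{(1-d)\,t}{\phi(t)} .
$$
*As $d\to1$, $u(d)=1+\pi(1-d)^2+O((1-d)^4)$.*

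The proof uses the surface area of the optimal segmentation twice. It bounds the excess volume from above and the growth of $V$ beyond $t$ from below, and then cancels.

Write $\varepsilon=1-d$. Up to terms $O(\varepsilon^4)$ that do not depend on $K$ or $\Sigma$, Theorems 1–3 say that Gaussian deformations satisfy
$$
-\frac{(n-1)\pi}{n}\,\varepsilon^2\le\rho^{\mathrm A}-1\le 0,\qquad
\frac{\pi}{n}\,\varepsilon^2\le\rho^{\mathrm D}-1\le\pi\varepsilon^2. \tag{4}
$$
Theorem 4 shows that all four bounds are optimal within $\mathcal G_n^{\mathrm{def}}$. Balls give the lower bounds and plates give the upper bounds.

**Theorem 4.** *Let $\Sigma$ be the identity matrix.*

*(i) If $K$ is a ball of radius $R\to\infty$, then $d\to1$ and*
$$
\frac{\rho^{\mathrm D}-1}{(1-d)^2}\to\frac\pi n,\qquad
\frac{1-\rho^{\mathrm A}}{(1-d)^2}\to\frac{(n-1)\pi}{n}.
$$

*(ii) If $K=[0,w]\times[0,R]^{n-1}$, then $d$, $\rho^{\mathrm A}$ and $\rho^{\mathrm D}$ have limits as $R\to\infty$. As $w\to\infty$, these limits satisfy $d\to1$, and both $u(d)-\rho^{\mathrm D}$ and $1-\rho^{\mathrm A}$ are $O(e^{-\kappa/(1-d)^2})$ for an absolute constant $\kappa>0$.*

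Part (i) is a direct expansion. Part (ii) reduces to dimension one, where the bounds of Theorems 2 and 3 almost coincide.

Theorem 5 varies the three assumptions of Theorem 1 in turn. For $0<\alpha<1$, the Tversky index is
$$
\mathrm T_{m,\alpha}(s)\doteq\frac{\int sm\,d\lambda}{\alpha\|s\|_1+(1-\alpha)\|m\|_1},
$$
and Dice is the case $\alpha=1/2$.

**Theorem 5.**

*(i) Fix $n$. If $\alpha\le1/2$, then for every $m\in\mathcal G_n$, all maximizers of $\mathrm T_{m,\alpha}$ have volume greater than $\|m\|_1$. If $\alpha>1/2$, then for some $m\in\mathcal G_n$, they all have volume less than $\|m\|_1$.*

*(ii) Let $\xi$ have density proportional to $e^{-|z|^p}$ with $p>1$. Let $m(\omega)=\mathbb P[h(\omega)\le\xi]$, where $h:\mathbb R^n\to\mathbb R$ is convex with bounded sublevel sets. If $p\ge2$, then $\rho^{\mathrm D}>1$. If $p<2$, then for every $d\in(0,1)$ and all large $n$, some $h(\omega)=|\omega|-b$ gives optimal score $d$ and $\rho^{\mathrm D}<1$.*

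*(iii) If $K$ in Definition 3 is allowed to be a finite union of balls, then $\rho^{\mathrm D}$ can be arbitrarily close to $0$ in every dimension.*

The main step is in (ii). We choose an exponential profile that satisfies the second equation in (2), and show that its error in the first equation changes sign at $p=2$.

## 5 Numerical examples

Table 1 evaluates the bounds in dimension three. The entries are rounded values of the formulas above, and no image data are involved. For instance, if a convex structure under Gaussian deformations admits a best score of $0.90$, then the segmentation attaining that score is between about $1.1\%$ and $3.2\%$ too large, whatever the shape of the structure and the covariance of the noise.

**Table 1:** Bounds on the relative volume bias, in percent.

| $d$ | Dice, arbitrary $m$ | Dice, $m\in\mathcal G_3^{\mathrm{def}}$ | Accuracy, $m\in\mathcal G_3^{\mathrm{def}}$ |
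|---|---|---|---|
| 0.95 | −9.5 to +10.5 | +0.3 to +0.8 | −0.5 to 0 |
| 0.90 | −18.2 to +22.2 | +1.1 to +3.2 | −2.1 to 0 |
| 0.85 | −26.1 to +35.3 | +2.4 to +7.2 | −4.8 to 0 |
| 0.80 | −33.3 to +50.0 | +4.3 to +13.1 | −8.6 to 0 |

## 6 Conclusion

For a convex target under Gaussian deformations, the solutions to Accuracy and Dice strictly bracket the true volume. The optimal Dice score determines the bias of Dice to leading order within a factor $n$, and this bias is quadratic in $1-d$.

**Broader impacts:** In this setting the error of Dice has a fixed sign, so averaging over patients does not remove it. The bounds concern exact optimizers and are not guarantees for a trained model.

**Limitations:** As in [1], Dice is evaluated against soft labels. This agrees with the expected Dice score when the label volume is constant, as for rigid shifts, and we make no claim about the expected score otherwise.

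The results also require exact marginals. If three annotators shift a unit square by $0$ and $\pm(\delta,\delta)$ with $\delta$ small, the solution to Dice is their majority vote, which has area $1-2\delta^2$. The ratios below one that [1] reports for four or five annotators therefore do not conflict with Theorem 1.

Finally, the threshold $4/5$ in Theorem 2 has not been optimized. Within $\mathcal G_n^{\mathrm{def}}$, sharpness is proved only as $d\to1$.

---

# Supplementary Document

## A Proofs

### A.1 Generalities

We use the following known facts, in which $0<\theta<1$.

1. **Ehrhard's inequality** [11]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$ and let $x,y\in\mathbb R$. If $E,E'$ are convex with $\gamma(E)\ge\Phi(x)$ and $\gamma(E')\ge\Phi(y)$, then $\gamma((1-\theta)E+\theta E')\ge\Phi((1-\theta)x+\theta y)$.

2. **The Brunn–Minkowski inequality** [12]. For non-empty convex $E,E'\subseteq\mathbb R^n$,
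$$
\lambda((1-\theta)E+\theta E')^{1/n}\ge(1-\theta)\lambda(E)^{1/n}+\theta\lambda(E')^{1/n}.
$$

3. **Parallel sets** [12]. Let $S$ be non-empty, open, bounded and convex with surface area $\operatorname{Per}(S)$, and let $B$ be the closed unit ball. For $r\ge0$,
$$
\lambda(S+rB)\ge\lambda(S)+r\operatorname{Per}(S),\qquad
\lambda(\{\omega:\omega+rB\subseteq S\})\ge\lambda(S)-r\operatorname{Per}(S).
$$
The first inequality follows from Steiner's formula. The second follows from the coarea formula, since convex subsets of $S$ have surface area at most $\operatorname{Per}(S)$.

4. **Gaussian smoothing** [13], [14, Lemma 2]. If $m\in\mathcal G_n^{\mathrm{def}}$ and $\Sigma$ is the identity, then $\Phi^{-1}\circ m$ is $1$-Lipschitz.

An invertible linear change of coordinates leaves $d$, $\rho^{\mathrm A}$, $\rho^{\mathrm D}$ and $V$ unchanged. For deformations we therefore always take $\Sigma$ to be the identity. If $\omega$ is not interior to $K$, then $K$ is a bounded subset of a half-space whose interior misses $\omega$ and whose distance to $\omega$ is $\operatorname{dist}(\omega,K)$. Hence
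$$
m(\omega)<\Phi(-\operatorname{dist}(\omega,K)),\qquad \omega\notin\operatorname{int}K. \tag{5}
$$

### A.2 Proof of Lemma 1

**Part 1, threshold.** We recall the threshold rule, since our domain is unbounded. The function
$$
H(x)\doteq\int(m-x)_+\,d\lambda-x\|m\|_1,\qquad x\in[0,1],
$$
is continuous and strictly decreasing, with $H(0)>0$. Also $H(1/2)<0$, because $(y-1/2)_+\le y/2$ on $[0,1]$ with strict inequality on $(0,1)$. Let $x_0\in(0,1/2)$ be the zero of $H$. For $s\in\mathcal S$,
$$
\tfrac12(\|s\|_1+\|m\|_1)(\mathrm D_m(s)-2x_0)=\int s(m-x_0)\,d\lambda-x_0\|m\|_1\le H(x_0)=0.
$$
Equality holds exactly when $I\{m>x_0\}\le s\le I\{m\ge x_0\}$. Thus $x_0=\tau$, and these are the maximizers.

For every $\omega$,
$$
\int_{\mathbb R}I_{S_z}(\omega)\phi(z)\,dz=m(\omega),\qquad
\int_{-\infty}^tI_{S_z}(\omega)\phi(z)\,dz=(m(\omega)-\tau)_+.
$$
Integrating over $\omega$ shows that (2) is equivalent to $H(\tau)=0$. This part holds for every $m\in\mathcal M$, and with any positive even probability density in place of $\phi$.

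**Part 2, concavity.** By absorbing an affine map into $C$, we may assume that $\xi$ is standard. The sections $C_\omega=\{x:(\omega,x)\in C\}$ are convex and satisfy
$$
(1-\theta)C_\omega+\theta C_{\omega'}\subseteq C_{(1-\theta)\omega+\theta\omega'}.
$$
Since $m(\omega)=\gamma(C_\omega)$, Ehrhard's inequality gives
$$
(1-\theta)S_y+\theta S_z\subseteq S_{(1-\theta)y+\theta z}.
$$
In particular, each $S_z$ is convex. By the Brunn–Minkowski inequality, $V^{1/n}$ is concave on $\{V>0\}$.

The function $V$ is finite, non-decreasing and left-continuous. Hence $\{V>0\}$ is an open interval, and it contains $t$ by (2). Concavity makes $V$ continuous at $t$, so $\lambda(\{m=\tau\})=0$. The maximizer is therefore unique, and $\rho^{\mathrm D}=V(t)$. A supporting line of $V^{1/n}$ at $t$ has non-negative slope and gives (3). ∎

Since $\int_t^\infty\phi=\tau$, the second equation in (2) can also be written as
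$$
1-d=\int_t^\infty(V-1)\phi. \tag{6}
$$

### A.3 Proof of Theorem 1

**Part 1, Dice.** We use the identity $e^{2t(z-t)}\phi(z)=\phi(z-2t)$ and the inequality $(1+x/n)_+^n<e^x$ for $x\ne0$. Recall that $t>0$, and let $c$ be as in (3).

If $nc\ge2t$, then $V(z)<\rho^{\mathrm D}e^{2t(z-t)}$ for $z<t$. By (2),
$$
\tau<\rho^{\mathrm D}\int_{-\infty}^t\phi(z-2t)\,dz=\rho^{\mathrm D}\,\Phi(-t)=\rho^{\mathrm D}\tau.
$$
If $nc<2t$, the same pointwise bound holds for $z>t$, and
$$
1-\tau<\rho^{\mathrm D}\int_t^\infty\phi(z-2t)\,dz=\rho^{\mathrm D}(1-\tau).
$$
In both cases $\rho^{\mathrm D}>1$.

**Part 2, Accuracy.** For a deformation, $m$ is continuous. By (5), $\{m\ge1/2\}$ is a compact subset of $\operatorname{int}K$, so its volume is less than $\lambda(K)$. ∎

### A.4 Proof of Theorem 2

**Part 1, the extreme case.** Fix $d$, and hence $\tau$ and $t$. For $c\ge0$ put
$$
P(c)\doteq\int_{-\infty}^t(1+c(z-t))_+^n\phi(z)\,dz,\qquad
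Q(c)\doteq\int_t^\infty(1+c(z-t))^n\phi(z)\,dz.
$$
Both functions are continuous. The first decreases strictly from $1-\tau$ to $0$, and the second increases strictly from $\tau$ to $\infty$. Since $\tau<1/2$, there is a unique $c_0>0$ with $P(c_0)/Q(c_0)=\tau/(1-\tau)$.

By Part 1 of A.2, $m_b$ has optimal score $d$ exactly when $W_b$ satisfies (2). This requires $b+t>0$. In that case $W_b(z)=W_b(t)(1+c(z-t))_+^n$ with $c=1/(b+t)$, and $\int W_b\phi=1$. So the unique solution is $b=1/c_0-t$, and
$$
\ell_n^{\mathrm D}(d)=\frac{\tau}{P(c_0)}=\frac{1-\tau}{Q(c_0)}.
$$
From now on we write $W=W_b$ for this $b$. The level sets $\{m_b=x\}$ are null, so $m_b$ has $\rho^{\mathrm D}=W(t)$ and $\rho^{\mathrm A}=W(0)$.

**Part 2, the bound for Dice.** Let $c$ be as in (3). If $c\ge c_0$, then $\tau\le\rho^{\mathrm D}P(c)\le\rho^{\mathrm D}P(c_0)$. If $c<c_0$, then $1-\tau\le\rho^{\mathrm D}Q(c)\le\rho^{\mathrm D}Q(c_0)$. Either way, $\rho^{\mathrm D}\ge\ell_n^{\mathrm D}(d)$.

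**Part 3, the bound for Accuracy.** Let $\tau\ge2/5$. Since $\rho^{\mathrm A}\ge V(0)$, it suffices to rule out $V(0)<W(0)$. Suppose that this inequality holds. Then $b>0$, and
$$
q\doteq\sup_{[0,t]}\frac VW
$$
is finite. Part 2 gives $V(t)\ge W(t)$, so $q\ge1$. We claim that
$$
V\le W\ \text{ on }(-\infty,0),\qquad V<W\ \text{ on }(-b,0),\qquad V\le W/q\ \text{ on }(-\infty,-t]. \tag{7}
$$

These statements are clear where $V=0$, so let $z<0$ with $V(z)>0$. Let $w$ be the increasing affine function with $W=w_+^n$. The function $\delta=V^{1/n}-w$ is concave and continuous on $[z,\infty)$, and $\delta(0)<0$. The supremum $q$ is attained at some $y\in(0,t]$, where $\delta(y)=(q^{1/n}-1)w(y)\ge0$. Concavity at the points $z<0<y$ gives
$$
\delta(z)<\frac zy\,\delta(y)\le0.
$$
Hence $w(z)>0$ and $V(z)<W(z)$. If $z\le-t$, then $z/y\le-1$, so $\delta(z)\le-(q^{1/n}-1)w(z)$. Consequently,
$$
V(z)^{1/n}\le(2-q^{1/n})\,w(z)\le q^{-1/n}w(z),
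$$
which proves (7).

Put $M=(1-\tau)/\tau$. By monotonicity and the second equation in (2), both $V$ and $W$ are at most $M$ on $(-\infty,t]$. On $[0,t]$ we thus have $V-W\le(1-1/q)V\le(1-1/q)M$. Together with (2) and (7), this gives
$$
0=\int_{-\infty}^t(V-W)\phi<\Big(1-\frac1q\Big)\Big[M\big(\tfrac12-\tau\big)-\int_{-\infty}^{-t}W\phi\Big]. \tag{8}
$$
Jensen's inequality gives $W(0)\le1$. Therefore
$$
\int_{-\infty}^{-t}W\phi=\tau-\int_{-t}^tW\phi\ge\tau-(1+M)\big(\tfrac12-\tau\big).
$$
The bracket in (8) is then at most
$$
(1+2M)\big(\tfrac12-\tau\big)-\tau=\frac{1-5\tau/2}{\tau}\le0,
$$
which is a contradiction.

**Part 4, large dimension.** Considering $c\ge c_0$ and $c\le c_0$ separately shows that
$$
\ell_n^{\mathrm D}(d)\le\max\Big\{\frac{\tau}{P(c)},\frac{1-\tau}{Q(c)}\Big\},\qquad c\ge0. \tag{9}
$$
Take $c=2t/n$. By dominated convergence and the two integrals in A.3, $P(c)\to\tau$ and $Q(c)\to1-\tau$ as $n\to\infty$. Since $\ell_n^{\mathrm D}(d)>1$ by Theorem 1, it follows that $\ell_n^{\mathrm D}(d)\to1$.

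**Part 5, expansions.** Fix $n$ and let $d\to1$, so that $t\to0$ and
$$
1-d=2\Phi(t)-1=\sqrt{2/\pi}\;t+O(t^3). \tag{10}
$$
For each fixed $c>0$, the ratio $P(c)/Q(c)$ tends to a limit below $1$, whereas $\tau/(1-\tau)\to1$. Hence $c_0\to0$, and $\eta\doteq1/b\to0$.

Replacing $(1+\eta z)_+^n$ by $(1+\eta z)^n$ changes its Gaussian integral by $O(e^{-b^2/2})$. Thus
$$
W(0)=\frac1{\mathbb E[(1+\eta Z)_+^n]}=1-\binom n2\eta^2+O(\eta^4).
$$
For $z\ge0$ we have $W(z)=W(0)(1+\eta z)^n$, and so
$$
W(z)-1=n\eta z+\binom n2\eta^2(z^2-1)+O(\eta^3(1+z)^n).
$$
Inserting this in (6) gives
$$
1-d=\phi(t)\Big(n\eta+\binom n2\eta^2t\Big)+O(\eta^3).
$$
Comparison with (10) yields first $\eta\sim2t/n$ and then $\eta=2t/n+O(t^3)$. Therefore
$$
W(0)=1-\frac{2(n-1)}{n}t^2+O(t^4),\qquad W(t)=W(0)(1+\eta t)^n=1+\frac2nt^2+O(t^4).
$$
Finally, (10) gives $2t^2=\pi(1-d)^2+O((1-d)^4)$. ∎

### A.5 Proof of Theorem 3

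Let $S=S_t$. This set is non-empty and convex by A.2, open by continuity of $m$, and bounded by (5).

**Part 1, excess volume.** Let $\omega\notin K$, and let $\nu$ be the unit vector pointing to $\omega$ from its nearest point in $K$. Then $\operatorname{dist}(\omega+t\nu,K)>t$, so $\omega+t\nu\notin S$ by (5). It follows that $\{\omega:\omega+tB\subseteq S\}\subseteq K$. Fact 3 now gives $\lambda(K)\ge\lambda(S)-t\operatorname{Per}(S)$, that is,
$$
\frac{\operatorname{Per}(S)}{\lambda(K)}\ge\frac{\rho^{\mathrm D}-1}{t}. \tag{11}
$$

**Part 2, growth of the profile.** For $z\ge t$, Fact 4 gives $S+(z-t)B\subseteq S_z$. By Fact 3 and (11),
$$
V(z)-1\ge\rho^{\mathrm D}-1+(z-t)\frac{\operatorname{Per}(S)}{\lambda(K)}\ge(\rho^{\mathrm D}-1)\frac zt .
$$
Inserting this in (6) and using $\int_t^\infty z\phi(z)\,dz=\phi(t)$, we obtain
$$
1-d\ge(\rho^{\mathrm D}-1)\frac{\phi(t)}{t}.
$$
This is the stated bound. Its expansion follows from (10). ∎

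### A.6 Proof of Theorem 4

**Part 1, balls.** Center $K$ at the origin and write $X=(X_1,X')$. Let $\omega=(R+y,0,\dots,0)$ with $y$ in a bounded set. The events $|X'|^2>R$ and $R+y+X_1<0$ have exponentially small probability. Outside them, $\omega+X\in K$ exactly when
$$
X_1\le\sqrt{R^2-|X'|^2}-R-y=-y-\frac{|X'|^2}{2R}+O\Big(\frac{|X'|^4}{R^3}\Big).
$$
Conditioning on $X'$ and applying Taylor's formula gives
$$
m(\omega)=\Phi(-y)-\frac{n-1}{2R}\phi(y)+O(R^{-2}).
$$
Hence $\Phi^{-1}(m(\omega))=-y-(n-1)/(2R)+O(R^{-2})$. The sets $S_z$ are convex and rotation invariant, so they are centered balls. Locally uniformly in $z$, we get
$$
V(z)=\Big(1+\frac zR-\frac{n-1}{2R^2}+O(R^{-3})\Big)^n. \tag{12}
$$

For all $z\ge0$, monotonicity and (5) give $V(0)\le V(z)\le(1+z/R)^n$. By (6), $1-d=O(1/R)$, so $t\to0$. The same bounds justify dominated convergence in (6), which yields
$$
R(1-d)\to n\int_0^\infty z\phi(z)\,dz=\frac n{\sqrt{2\pi}}.
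$$
By (10), $t\sim n/(2R)$. Evaluating (12) at $t$ and at $0$, where $V$ is continuous, gives
$$
\rho^{\mathrm D}=1+\frac n{2R^2}+o(R^{-2}),\qquad
\rho^{\mathrm A}=1-\frac{n(n-1)}{2R^2}+o(R^{-2}).
$$
Since $(1-d)^2\sim n^2/(2\pi R^2)$, this proves (i).

**Part 2, plates.** Let $m^{(1)}$ be the marginal function for $[0,w]\subset\mathbb R$. Rescale the last $n-1$ coordinates by $1/R$. The marginal function of the plate becomes
$$
m^{(1)}(\omega_1)\prod_{i=2}^n\mathbb P[\omega_i+Z/R\in[0,1]],
$$
which converges in $L^1$ to $m^{(1)}(\omega_1)I_{[0,1]^{n-1}}(\omega_2,\dots,\omega_n)$. The functions $H$ of A.2 then converge uniformly, so their zeros converge. The level sets of the non-constant analytic function $m^{(1)}$ are null, so the relative volumes of the maximizers also converge. The limits are the values of $d$, $\rho^{\mathrm A}$ and $\rho^{\mathrm D}$ for $m^{(1)}$.

Now let $w\to\infty$. Part 1 with $n=1$ shows that $d\to1$. By Theorems 1–3, for large $w$,
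$$
\ell_1^{\mathrm A}(d)\le\rho^{\mathrm A}<1,\qquad \ell_1^{\mathrm D}(d)\le\rho^{\mathrm D}\le u(d).
$$
For $n=1$, the only error in Part 5 of A.4 comes from removing the positive part. Hence $W(0)=1+O(e^{-b^2/2})$ and $1-d=\eta\phi(t)+O(e^{-b^2/2})$. It follows that
$$
\ell_1^{\mathrm A}(d)=1+O(e^{-b^2/2}),\qquad \ell_1^{\mathrm D}(d)=W(0)(1+\eta t)=u(d)+O(e^{-b^2/2}).
$$
Since $b\sim1/(\sqrt{2\pi}\,(1-d))$, this proves (ii) for any $\kappa\in(0,1/(4\pi))$. ∎

### A.7 Proof of Theorem 5

**Part 1, the metric.** The argument in Part 1 of A.2 shows that the maximizers of $\mathrm T_{m,\alpha}$ are the segmentations between $I\{m>\tau_\alpha\}$ and $I\{m\ge\tau_\alpha\}$, where $\tau_\alpha$ is the unique solution of
$$
\int(m-\tau_\alpha)_+\,d\lambda=\frac{1-\alpha}{\alpha}\,\tau_\alpha\|m\|_1.
$$
This threshold increases with $\alpha$. For $\alpha\le1/2$, every maximizer therefore dominates $s^{\mathrm D}$, and Theorem 1 applies.

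For $\alpha>1/2$, take $m=m_b$ and let $b\to\infty$. Then
$$
\frac{\int(m-1/2)_+\,d\lambda}{\|m\|_1}=\int_{-\infty}^0W_b\phi\to\frac12>\frac{1-\alpha}{2\alpha}.
$$
Thus $\tau_\alpha>1/2$ for large $b$, and every maximizer has relative volume less than $W_b(0)\le1$.

**Part 2, the noise.** The case $p=2$ is covered by Theorem 1, so let $p\ne2$. Let $f$ and $F$ be the density and distribution function of $\xi$. Define $t$, $S_z$ and $V$ with $F$ in place of $\Phi$.

Since $h$ grows at least linearly, $m=F(-h)$ belongs to $\mathcal M$. Also $S_z=\{h<z\}$, so convexity of $h$ gives the inclusion of level sets in A.2 directly. Hence Lemma 1 holds with $f$ in place of $\phi$. So do Part 1 of A.4 and (9), for the marginal functions $F(b-|\omega|)$.

Fix $d\in(0,1)$. Since $\int_t^\infty f=\tau<1-\tau$ and $f$ has all exponential moments, there is an $a>0$ with
$$
\int_t^\infty e^{a(z-t)}f(z)\,dz=1-\tau. \tag{13}
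$$
For $x\ge0$ put $G(x)=(x+t)^p-|x-t|^p$ and
$$
\psi(x)\doteq e^{ax}f(x+t)-f(x-t)=f(x+t)\big(e^{ax}-e^{G(x)}\big).
$$
By (13), $\int_0^\infty\psi=0$. The function $G$ is continuously differentiable with $G(0)=0$, and for $x>0$ with $x\ne t$,
$$
G''(x)=p(p-1)\big((x+t)^{p-2}-|x-t|^{p-2}\big).
$$
So $G$ is strictly convex if $p>2$ and strictly concave if $p<2$. It follows that $\psi$ changes sign exactly once on $(0,\infty)$, at some point $x_1$. The change is from positive to negative if $p>2$, and from negative to positive if $p<2$. Using that $f$ is even, we conclude that
$$
\tau-\int_{-\infty}^te^{a(z-t)}f(z)\,dz=\int_0^\infty\big(e^{-ax}-e^{-ax_1}\big)\psi(x)\,dx \tag{14}
$$
is non-zero and has the sign of $p-2$.

Let $p>2$, take $d$ to be the optimal score of $m$, and let $c$ be as in (3). If $nc\ge a$, then (2), (3) and (14) give $\tau<\rho^{\mathrm D}\tau$. If $nc<a$, then (2), (3) and (13) give $1-\tau<\rho^{\mathrm D}(1-\tau)$. Thus $\rho^{\mathrm D}>1$.

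Let $p<2$. By (13) and (14), any $a'$ slightly larger than $a$ satisfies
$$
\int_{-\infty}^te^{a'(z-t)}f(z)\,dz>\tau,\qquad \int_t^\infty e^{a'(z-t)}f(z)\,dz>1-\tau.
$$
By dominated convergence, $P(a'/n)>\tau$ and $Q(a'/n)>1-\tau$ for all large $n$. By (9), the random ball with optimal score $d$ then has $\rho^{\mathrm D}<1$.

**Part 3, the shape.** Fix $j\ge1$ and put $\beta=1/(2j+6)$. Let $K=RB\cup E$, where $E$ is a finite union of disjoint balls outside $RB$ with total volume $j\lambda(RB)$. Choose each of these balls with volume at most $\beta/2$. Since the density of $X$ is at most $1$, placing them far enough apart ensures that $\mathbb P[\omega+X\in E]\le\beta$ for all $\omega$.

As $R\to\infty$,
$$
\mathrm D_m(I_{RB})\ge\frac{2\int_{RB}\mathbb P[\omega+X\in RB]\,\lambda(d\omega)}{(j+2)\lambda(RB)}\to\frac2{j+2}.
$$
For large $R$ we therefore have $\tau>1/(j+3)=2\beta$. Every maximizer is then supported in $\{\omega:\mathbb P[\omega+X\in RB]>\beta\}$. By (5) applied to $RB$, this set lies in the centered ball of radius $R+\Phi^{-1}(1-\beta)$. Hence
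$$
\limsup_{R\to\infty}\rho^{\mathrm D}\le\frac1{j+1},
$$
and $j$ was arbitrary. ∎
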